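# How Well Can Halfspaces Be Learned When the Test Data Are Noisy Too?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of halfspaces over $\{-1,1\}^n$, under an arbitrary distribution, when attributes are flipped at random in both the training and the test examples. Let $\eta$ be the probability that the noise changes the value of the target. For *uniform* attribute noise of unknown constant rate $\nu$, we give an algorithm whose error is at most
$$\min\{\eta/\nu,\ \sqrt{2\eta}+\eta\}+\epsilon$$
and whose running time is polynomial for every fixed $\epsilon$. Assuming the subexponential hardness of learning with errors, this is the true price of efficiency. The first term is exactly optimal when $\eta\le\nu^2$, and the second is optimal, including the constant $\sqrt2$, when $\nu^2\ll\eta\ll1$. Under the same assumption, *product* attribute noise with just two known rates prevents any polynomial-time learner from doing appreciably better than guessing, even when $\eta$ tends to zero.

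## 1 Introduction

A rule learned from examples is usually applied to objects measured in the same way as those examples. Suppose a machine is trained to separate sound fruit from spoiled fruit using a bank of unreliable sensors. The sensors do not become reliable when training ends. Even the correct rule will sometimes be misled by them, and we would like to learn a rule that is not misled much more often.

Work on attribute noise in the PAC model has mostly assumed that the noise disappears after training. In that setting, Goldman and Sloan [12] showed that monomials can be learned when all attributes are flipped at the same unknown rate, but not to high accuracy when the unknown rates differ. They noted that Quinlan's experiments [22] used noise in both phases, and they asked what can be proved in that case.

We address their question for halfspaces, a class that includes monomials and decision lists. The difficulty here is purely computational. If the target has error $\eta$ on noisy data, then the halfspace that best agrees with a sample of size $O(n/\epsilon^2)$ has error at most $\eta+\epsilon$. But the noisy sample is not linearly separable. When its errors are arbitrary, there is strong evidence that no efficient learner achieves error $0.49$, however small the constant $\eta$ is [7, 27]. The question is whether it helps that the errors come from random flips.

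For uniform noise it helps a great deal. We obtain error about $\sqrt{2\eta}$, or $\eta/\nu$ if that is smaller. The bound does not depend on the dimension, and we assume nothing about the distribution, the margin, or the size of the weights. We also prove matching lower bounds under a lattice assumption. Thus an unbounded learner can equal the accuracy of the target, while an efficient learner must in general lose a square root.

For product noise the randomness does not help. Two different rates, however close and even if known, make the problem as intractable as it is with arbitrary errors. The division that Goldman and Sloan found between uniform and product noise therefore persists when the test data are noisy, but its cause is now a lack of time rather than a lack of information.

## 2 Learning Model

We work in Valiant's distribution-free framework [28], with instance space $X_n=\{-1,1\}^n$ and labels $\pm1$. A *halfspace* is a concept
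$$c(x)=\operatorname{sgn}(w\cdot x-\theta),\qquad w\in\mathbb R^n,\quad\theta\in\mathbb R,$$
where $\operatorname{sgn}(0)=1$. Since $X_n$ is finite, a small perturbation lets us assume that no weight is zero and that $w\cdot x\ne\theta$ throughout $X_n$.

A *clean example* is a pair $(x,y)$, where $x$ is drawn from an unknown distribution $\mathbf D$ and $y=c(x)$. The learner receives $n$, an accuracy parameter $\epsilon$, and a confidence parameter $\delta$. It must meet its error bound with probability at least $1-\delta$, for every $c$ and $\mathbf D$. Its hypothesis may be any function that can be evaluated in polynomial time.

We write $x_H$ for the restriction of $x$ to a set $H$ of attributes, $t_+=\max\{t,0\}$, and $\|Z\|_p=(\mathbf E|Z|^p)^{1/p}$ for a random variable $Z$.

## 3 Models for Noise in Both Phases

Each of our oracles draws a clean example $(x,y)$ and returns $(\tilde x,y)$.

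- The *uniform random attribute noise* oracle $\mathrm{URA}_\nu$ flips each attribute independently with probability $\nu<1/2$. We put $\rho=1-2\nu$, so that $\mathbf E[\tilde x\mid x]=\rho x$. Our algorithms are told only a number $\nu_0>0$ with $\nu_0\le\nu\le1/2-\nu_0$.

- The *product random attribute noise* oracle $\mathrm{PRA}$ flips attribute $i$ independently with its own probability $\nu_i<1/2$.

A hypothesis is tested on the same oracle that supplied its training data. Accordingly, we define
$$\operatorname{err}(h)=\Pr[h(\tilde x)\ne y],\qquad \eta=\operatorname{err}(c).$$
The learner is not told $\eta$. If several halfspaces agree on the support of $\mathbf D$, our upper bounds apply to the one with the smallest $\eta$.

## 4 Review of Learning Halfspaces From Noisy Data

With clean test data, Shackelford and Volper [25] learned $k$-DNF under uniform noise of known rate. They inverted the noise on a few attributes at a time, a technique that Decatur and Gennaro [8] generalized and that we also use. Later work treated the uniform distribution [3] and list learning [6]. For linear threshold functions, Littlestone [21] bounded the mistakes of Winnow in terms of a weighted count of attribute errors, and also studied distributions with redundant attributes.

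With noisy test data, attribute noise can be regarded as label noise on the points $\tilde x$. Halfspaces are efficiently learnable under random classification noise [1]. They can also be learned to error $\beta+\epsilon$ if each label is wrong with conditional probability at most $\beta<1/2$ [9]. Neither result applies here, since there may be points $\tilde x$ at which the target is almost always wrong. The general transformation of Kearns and Li [19] does apply, but it loses a factor polynomial in $n$.

Arbitrary label noise can be handled when the distribution is restricted; see [16, 5, 29] for the uniform distribution. The closest work to ours is smoothed agnostic learning, introduced by Chandrasekaran et al. [4] and adapted to bit flips by Kou and Meka [20]. They also compare the learner with a halfspace evaluated on perturbed inputs. Kou and Meka allow arbitrary labels, but they train and test on unperturbed instances, and they require every one-dimensional projection of the distribution to have light tails. We require that the clean labels come from a halfspace, and we allow every distribution. We know of no earlier determination of the error achievable in polynomial time in this setting.

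Table 1 places our results beside the known ones.

| Noise in both phases | Error achieved in polynomial time | Lower bound for polynomial time |
|---|---|---|
| Random classification noise | $\eta$ [1] | $\eta$ |
| Arbitrary label noise | $1/2$ | $1/2$ [7, 27] |
| Uniform attribute noise, $\eta\le\nu^2$ | $\eta/\nu$ [§5] | $\eta/\nu$ [§6] |
| Uniform attribute noise, $\eta>\nu^2$ | $\sqrt{2\eta}+\eta$ [§5] | $\max\{\nu,\sqrt{2\eta}-2\nu-4\eta\}$ [§6] |
| Product attribute noise | $1/2$ | $1/2$ [§7] |

Table 1: Distribution-free learning of halfspaces when the target's noisy error is at most a small constant $\eta>0$. Arbitrarily small additive constants are omitted. All lower bounds except the first rest on hardness assumptions.

## 5 Learning Halfspaces From Noisy Data

The idea of the algorithm is as follows. We guess the few attributes of largest weight, called the *head*; the others form the *tail*. We divide the noisy tails into cells, so that within a cell no low-degree polynomial of the tail reveals anything more about the label or the *clean* head.

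The tail's contribution to the target's score is bounded below on positive examples and above on negative ones. Inside a cell the two kinds of example have the same moments, so both bounds apply to both. This supplies the light tails that we did not assume, and the moments then approximately determine the distribution of the score. Hence the target has no advantage over us except on near ties. Finally, a tie is one flip away from a mistake, so ties cannot be too common.

Several ingredients are borrowed. The division into head and tail follows Servedio [24]. The cells are built by the multicalibration procedure of Hébert-Johnson et al. [14], and acting optimally against a calibrated predictor is the idea behind omnipredictors [13]. Moment matching was used for halfspaces by Kane, Klivans and Meka [18]. We also need two classical inequalities.

**Lemma 1 (Hoeffding [15])** *A mean-zero random variable $Y$ confined to an interval of length $l$ satisfies $\mathbf Ee^Y\le e^{l^2/8}$. Consequently, if $u$ is a unit vector and $Z=u\cdot(\tilde x-\rho x)$, then $\Pr[Z\ge s]$ and $\Pr[Z\le-s]$ are at most $e^{-s^2/2}$ for $s\ge0$, and $\|Z\|_p\le2\sqrt p$ for $p\ge2$.*

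**Lemma 2 (Kolmogorov–Rogozin inequality; see [11])** *There is an absolute constant $C_0$ such that, for fixed $x$ and $w$, every interval of length $\lambda$ contains $w\cdot\tilde x$ with probability at most*
$$C_0\Big(\nu\sum_i\min\{1,w_i^2/\lambda^2\}\Big)^{-1/2}.$$

The next lemma is the source of both terms in our bound. For $a,b\in X_K$, let $p_\nu(a\mid b)$ be the probability that noise of rate $\nu$ turns $b$ into $a$.

**Lemma 3** *Let $v\in\mathbb R^K$, $t\in\mathbb R$ and $r>0$. Let $\pi$ be a measure of total mass $M$ on pairs $(b,y)\in X_K\times\{\pm1\}$. Suppose that $v\cdot(b-b')\ge6Kr$ whenever $(b,+1)$ and $(b',-1)$ both have positive mass. Put $P_y(a)=\sum_b\pi(b,y)p_\nu(a\mid b)$, and*
$$B=\sum_a\min_yP_y(a),\qquad L=\sum_{(a,y):\ y(v\cdot a+t)\le-r}P_y(a).$$
*Then $B\le L/\nu$ and $B\le L+\sqrt{2LM}$.*

**Proof:** By scaling, assume $M=1$. Call $a$ a *tie* if $|v\cdot a+t|<r$, and call the pairs counted in $L$ *mistakes*. Let $\tau$ be the contribution of ties to $B$. At every other point one of the two labels is a mistake, so $B\le L+\tau$. We may assume $\tau>0$.

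Call coordinate $i$ *large* if $|v_i|\ge r$, and let $k$ be the number of large coordinates. If $b$ reaches a tie without a large coordinate being flipped, then $|v\cdot b+t|<r+2Kr\le3Kr$. By the separation hypothesis, this cannot happen for both labels. For one label, therefore, every tie requires a large flip, and so $\tau\le k\nu$.

Fix a set $I$ of $l$ large coordinates, and write $a^i$ for $a$ with coordinate $i$ flipped. If $a$ is a tie and $i\in I$, then $a^i$ is not a tie, so $(a^i,y)$ is a mistake for some $y$. Hence
$$l\tau\le\sum_{i\in I}\ \sum_{(a,y)\text{ a mistake}}P_y(a^i).$$
Draw $(b,y)$ from $\pi$ and $a$ from $p_\nu(\cdot\mid b)$, and let $F$ count the flips in $I$. The ratio $p_\nu(a^i\mid b)/p_\nu(a\mid b)$ is $(1-\nu)/\nu$ if $i$ was flipped, and $\nu/(1-\nu)$ otherwise. Thus
$$l\nu\tau\le\mathbf E\left[\mathbf 1_{\text{mistake}}\left((1-\nu)F+\frac{(l-F)\nu^2}{1-\nu}\right)\right].\tag{1}$$

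Taking $l=1$ gives $\nu\tau\le(1-\nu)L$, which proves the first claim.

Now take $l=\lceil\tau/\nu\rceil\le k$. Since $\tau\le1/2$, we have $(l-1)\nu<\tau\le1-\nu$. The inner parenthesis in (1) is therefore at most $F$ when $F\ge1$, and at most $1$ when $F=0$. In both cases it is at most $1+\binom F2$. So $l\nu\tau\le L+\binom l2\nu^2$, which gives
$$L\ge l\nu\left(\tau-\frac{(l-1)\nu}{2}\right)\ge\frac{\tau^2}{2}.\qquad\square$$

**Theorem 1** *There is an algorithm that, for every halfspace and every distribution, uses examples from $\mathrm{URA}_\nu$ and with probability at least $1-\delta$ outputs $h$ with*
$$\operatorname{err}(h)\le\min\{\eta/\nu,\ \sqrt{2\eta}+\eta\}+\epsilon.$$
*For fixed $\epsilon$ and $\nu_0$, its running time is polynomial in $n$ and $\log(1/\delta)$. The exponent of $n$ is polynomial in $1/(\epsilon\nu_0)$.*

**Proof:** The algorithm is Algorithm A of Figure 1. We first set its parameters. Let $\alpha$ be the reciprocal of an integer, of the order of a sufficiently small constant times $\epsilon^2\nu_0$. Put
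$$K=\left\lceil\frac{C_0^2}{\nu_0\alpha^2}\right\rceil,\qquad J=X_K\times\{\pm1\},\qquad\beta=\frac{\alpha}{|J|},\qquad A=\frac{12K}{\alpha}.$$
We may assume $n>K$, by appending uniformly random attributes. Elements $j=(b_j,y_j)$ of $J$ are called *types*. Given a set $H$ of $K$ attributes with complement $T$, the type of an example is $j^*=(x_H,y)$, and its noisy tail is $z=\tilde x_T$.

The algorithm maintains functions $g_j(z)\in[0,1]$ for $j\in J$. Define $\pi_j(z)=0$ if $g_j(z)<\beta$. Otherwise let $\pi_j(z)$ be the largest number $\beta(1+\alpha)^i$, with $i$ an integer, that does not exceed $g_j(z)$. A *cell* is a level set of the vector $\pi(z)$. Type $j$ is *active* in a cell if $\pi_j>0$ there. The number $\Gamma$ of possible vectors $\pi$ does not depend on $n$.

Choose an even integer $d$, and then a reciprocal integer $\gamma$, such that
$$\frac{8A^d(3\sqrt{d+1})^{d+1}}{d!}\le\frac{\beta^2}{2},\qquad 9e^A\Gamma\xi\le\frac\beta2,\qquad\text{where }\ \xi=\frac{(2\sqrt n)^{d+1}\gamma}{\beta}.\tag{2}$$
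Since $d!\ge(d/e)^d$, we can take $d=O(A^2)$. Then $1/\gamma$ is at most $n^{O(d)}$ times a factor independent of $n$.

For a cell $C$, a type $j$, and a set $I\subseteq T$ with $|I|\le d+1$, define a test function and its *discrepancy* by
$$f(z)=\mathbf 1_C(z)\,\frac{\beta}{\max\{g_j(z),\beta\}}\prod_{i\in I}z_i,\qquad \operatorname{disc}(C,j,I)=\mathbf E\big[f(z)\big(\mathbf 1[j^*=j]-g_j(z)\big)\big].$$
Note that $|f|\le1$. The type is not observed, but the noise on $H$ is independent of $(x,z)$, and so
$$\mathbf E\big[f(z)\mathbf 1[j^*=j]\big]=\mathbf E\left[f(z)\mathbf 1[y=y_j]\prod_{i\in H}\frac{1+b_{j,i}\tilde x_i/\rho}{2}\right].\tag{3}$$

---

**Inputs:** $n,\epsilon,\delta,\nu_0$, and access to $\mathrm{URA}_\nu$.

1. **For** each set $H$ of $K$ attributes and each $\hat\nu$ in a grid on $[\nu_0,1/2-\nu_0]$:

   (a) Set every $g_j$ to $0$.

   (b) **Repeat** at most $8/\gamma^2+1$ times:
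   - Estimate all discrepancies on a fresh sample, using (3) with $\hat\nu$ in place of $\nu$.
   - If no estimate exceeds $3\gamma/4$ in absolute value, leave the loop.
   - Otherwise take one that does, with sign $s$. Replace $g_j$ by $g_j+s\gamma f/2$, clipped to $[0,1]$ and rounded to a multiple of $\gamma^2/16$.

   (c) Record the candidate $h(\tilde x)=\operatorname{sgn}\sum_jy_j\,\pi_j(\tilde x_T)\,p_{\hat\nu}(\tilde x_H\mid b_j)$.

2. **Output** the candidate that makes the fewest errors on a fresh sample.

Figure 1: Algorithm A for learning halfspaces under uniform attribute noise of unknown rate.

---

*Running time.* The vector $g(z)$ is evaluated by replaying the updates. Let the grid spacing be a small multiple of $\gamma$, depending on $K$ and $\nu_0$. The integrand in (3) is bounded independently of $n$. Thus samples of polynomial size ensure, with probability $1-\delta$, that

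- for the grid point nearest $\nu$, all estimates are within $\gamma/4$ of the true discrepancies, and
- step 2 loses at most $\alpha$ against the best candidate.

Assume both from now on. It suffices to analyze the run that uses this grid point and in which $H$ consists of the $K$ largest weights in absolute value.

The potential $\sum_j\mathbf E(\mathbf 1[j^*=j]-g_j)^2$ starts at $1$. Each update follows a true discrepancy of at least $\gamma/2$, and so lowers the potential by at least $\gamma^2/4$. Clipping does not raise it, and rounding raises it by at most $\gamma^2/8$. The loop therefore ends with
$$|\operatorname{disc}(C,j,I)|\le\gamma\qquad\text{for all }C,j,I.\tag{4}$$

*Moments within a cell.* Scale the target so that $\|w_T\|_2=1$, and write
$$U=w_T\cdot z=\rho\,w_T\cdot x_T+Z.$$
For a cell $C$ and an active type $j$, define measures on the values of $U$ by
$$\int\phi\,d\mu_C=\mathbf E[\mathbf 1_C\,\phi(U)],\qquad\int\phi\,d\mu_{C,j}=\mathbf E\left[\mathbf 1_C\,\frac{\mathbf 1[j^*=j]}{g_j(z)}\,\phi(U)\right].$$

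Call $C$ *mixed* if it has active types of both labels, and *pure* otherwise. In a mixed cell, let $j^+=(b^+,+1)$ minimize $w_H\cdot b$ among the active positive types. Let $j^-=(b^-,-1)$ maximize it among the active negative types. Put
$$\Delta=w_H\cdot(b^+-b^-),\qquad R=\max\{\Delta,1\},\qquad V=(U-m)/R,$$
where $m$ is the point of $[-\sqrt n,\sqrt n]$ nearest to $\rho(\theta-w_H\cdot b^+)$.

The clean labels come from the target, and $|w_T\cdot x_T|\le\sqrt n$. It follows that $\rho\,w_T\cdot x_T\ge m$ on type $j^+$, and that $\rho\,w_T\cdot x_T\le m+R$ on type $j^-$. Hence
$$V\ge-|Z|\ \text{ on type }j^+,\qquad V\le1+|Z|\ \text{ on type }j^-.\tag{5}$$

As a polynomial in $z$, the power $V^l$ has coefficients whose absolute values sum to at most $(2\sqrt n)^l$. So (4) gives, for every active $j$,
$$\left|\int V^l\,d\mu_{C,j}-\int V^l\,d\mu_C\right|\le\xi\qquad(0\le l\le d+1).\tag{6}$$
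The case $l=0$ holds in pure cells as well.

Let $N_C=\mathbf E[\mathbf 1_C(1+|Z|)^{d+1}]/\beta$. Because $d+1$ is odd, (5) and (6) give
$$\begin{aligned}
\int|V|^{d+1}d\mu_{C,j^+}&=\int V^{d+1}d\mu_{C,j^+}+2\int(-V)_+^{d+1}d\mu_{C,j^+}\\
&\le\int V^{d+1}d\mu_{C,j^-}+2\xi+2N_C\ \le\ 3N_C+2\xi.
\end{aligned}$$
Now $V^d\le1+|V|^{d+1}$, and $\mu_{C,j^+}$ has mass at most $N_C$. By (6) again, the integral of $V^d$ is at most $4N_C+4\xi$ under $\mu_C$ and under every active $\mu_{C,j}$.

Call a function $\phi:\mathbb R\to[0,1]$ *smooth* in a mixed cell if, as a function of $V$, its $l$th derivative is bounded by $A^l$ for every $l$. In a pure cell, only constant functions are called smooth. Expand a smooth function about $V=0$ to degree $d-1$. The absolute values of the coefficients sum to at most $e^A$, and the remainder is at most $A^dV^d/d!$. Therefore
$$\left|\int\phi\,d\mu_{C,j}-\int\phi\,d\mu_C\right|\le e_C:=9e^A\xi+\frac{8A^dN_C}{d!}.\tag{7}$$
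Lemma 1 gives $\sum_CN_C\le(3\sqrt{d+1})^{d+1}/\beta$, so (2) implies $\sum_Ce_C\le\beta$.

*Comparison with the learner's model.* Let $P$ be the true law of $(z,j^*,\tilde x_H)$. Let $Q$ be the measure
$$Q(z,j,a)=\Pr[\tilde x_T=z]\,\pi_j(z)\,p_\nu(a\mid b_j).$$
Suppose that $\phi$ is a smooth function of $U$ for each fixed $C$, $j$ and $a$. We claim that
$$\left|\int\phi\,dP-\int\phi\,dQ\right|\le4\alpha.\tag{8}$$

To see this, form $P'$ from $P$ by deleting the inactive types and multiplying the active ones by $\pi_j/g_j$. Then $P'\le P$. The multiplication removes mass at most $\alpha$. By (4) with $I=\emptyset$, an inactive type has mass at most $\beta\Pr[C]+\gamma$ in $C$, so the deletion removes at most $|J|(\beta+\Gamma\gamma)\le2\alpha$.

For fixed $C,j,a$, the measures that $P'$ and $Q$ induce on $U$ are $\pi_jp_\nu(a\mid b_j)\mu_{C,j}$ and $\pi_jp_\nu(a\mid b_j)\mu_C$. By (7), the integrals of $\phi$ under $P'$ and $Q$ differ by at most $|J|\sum_Ce_C\le\alpha$. This proves (8). In particular, the masses $M_C=Q(C)$ sum to at most $1+4\alpha$.

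Let $B_C=\sum_a\min_yQ(z\in C,\ y_j=y,\ a)$. This is zero in pure cells. If $\hat\nu=\nu$, the candidate in step 1(c) has error exactly $\sum_CB_C$ under $Q$. Our grid is fine enough that using $\hat\nu$ adds at most $\alpha$. Whether the candidate errs depends only on $C,j,a$, so (8) gives
$$\operatorname{err}(h)\le\sum_CB_C+5\alpha.\tag{9}$$

*Comparison with the target.* Let $S=y_j(w_H\cdot a+U-\theta)$ be the target's signed score, so that $P(S<0)=\eta$. Call a mixed cell *wide* if $\Delta>1$, and *narrow* otherwise. Put $r_C=R/(6K)$. Put $s_C=-r_C$ in wide cells and $s_C=0$ in narrow cells, and define
$$L_C=Q(z\in C,\ S\le s_C),\qquad L=\sum_{C\text{ mixed}}L_C.$$
We show that $L\le\eta+8\alpha$.

Either all head weights are at least $1/\sqrt K$ in absolute value, or all tail weights are smaller than that. In both cases $\sum_i\min\{1,Kw_i^2\}\ge K$. Lemma 2 with $\lambda=1/\sqrt K$ now gives
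$$P\big(S<1/(6K)\big)\le\eta+\alpha.\tag{10}$$

Let
$$\Phi(u)=\int_{-\infty}^u\frac{1-\cos s}{\pi s^2}\,ds$$
be the distribution function of the Fejér kernel, where $\pi$ is the usual constant. The kernel has Fourier transform $(1-|t|)_+$, so every derivative of $\Phi$ is bounded by $1$. Also, $\Phi(-u)=1-\Phi(u)\le1/u$ for $u>0$. Set $\phi=0$ in pure cells, and in mixed cells set
$$\phi=\Phi\left(\frac{2(s_C-S)+r_C}{\alpha r_C}\right).$$
This function is smooth, because $2R/(\alpha r_C)=A$. It is at least $1-\alpha$ when $S\le s_C$, and at most $\alpha$ when $S\ge s_C+r_C$. Since $s_C+r_C\le1/(6K)$, inequality (10) gives $\int\phi\,dP\le\eta+2\alpha$. By (8) we get $(1-\alpha)L\le\eta+6\alpha$, and hence $L\le\eta+8\alpha$.

It remains to bound $B_C$ by $L_C$. Under $Q$, the pair $(j,a)$ is independent of $U$ within a cell. In a narrow cell, for each $U$ and $a$ some label has $S\le0$, so $B_C\le L_C$. In a wide cell, the active types are separated by $\Delta=6Kr_C$. Thus Lemma 3 applies for each $U$, with $v=w_H$, $t=U-\theta$ and $r=r_C$. Integrating over $U$ and using Jensen's inequality, we find that in every mixed cell
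$$B_C\le L_C/\nu\qquad\text{and}\qquad B_C\le L_C+\sqrt{2L_CM_C}.$$
Sum over the cells, apply the Cauchy–Schwarz inequality, and use (9). The output of the algorithm has error at most
$$\min\{\eta/\nu,\ \eta+\sqrt{2\eta}\}+O(\sqrt\alpha+\alpha/\nu),$$
and the last term is at most $\epsilon$ by the choice of $\alpha$. $\square$

**Remark:** The proof also gives a result for noise-free test data when $\nu$ is known. Given a clean $x$, flip its tail at rate $\nu$ to obtain $z$, and output the label $y$ with the larger $\pi_{(x_H,y)}(z)$. Under $Q$ this rule makes no errors in pure or wide cells. In a narrow cell its error is at most $B_C\le L_C$, since it sees the head without noise. Step 2 can estimate its error by (3). We thus obtain a randomized hypothesis with error at most $\eta+\epsilon$ on clean data.

When $\eta$ is very small, we would like the running time to be polynomial in $1/\epsilon$ as well. Here a familiar method suffices. Algorithm B minimizes the *hinge loss* $\mathbf E(1-y\,p(\tilde x))_+$ over affine functions $p$ with coefficients of size $\operatorname{poly}(n,1/\epsilon,1/\nu_0)$, and outputs $\operatorname{sgn}p$. Stochastic gradient descent comes within $\epsilon/2$ of the minimum in polynomial time [26, Chapter 14], and the error of $\operatorname{sgn}p$ is at most its hinge loss.

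**Theorem 2** *Algorithm B runs in time polynomial in $n$, $1/\epsilon$, $1/\nu_0$ and $\log(1/\delta)$. With probability at least $1-\delta$, it outputs a halfspace $h$ with*
$$\operatorname{err}(h)\le O\left(\frac\eta\nu\ln\frac e\eta\right)+\epsilon.$$

**Proof:** Let $\eta'$ be the larger of $\eta$ and a small multiple of $(\epsilon\nu_0)^2$, and put $\Lambda=\ln(1/\eta')$. We may assume $\Lambda\ge2$, as the claim is otherwise trivial. It suffices to exhibit a function $p$ with suitably bounded coefficients and hinge loss $O(\eta'\Lambda/\nu)$.

Normalize so that $\|w\|_2=1$ and $|\theta|\le\sqrt n+1$. Negating the labels if necessary, assume $\theta\ge0$. Put
$$Z=w\cdot(\tilde x-\rho x),\qquad V=w\cdot\tilde x-\rho\theta,\qquad s=2\nu\theta,\qquad S=y(V-s).$$
Then $yV\ge yZ$, and the target errs exactly when $S<0$. By Hölder's inequality and Lemma 1,
$$\mathbf E\big[|Z|\mathbf 1_{S<0}\big]\le2\sqrt\Lambda\,(\eta')^{1-1/\Lambda}=2e\sqrt\Lambda\,\eta'.\tag{11}$$

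Suppose first that $s>4\sqrt\Lambda$, and take $p=4V/s-3$. On positive examples the loss is at most $(4+4|Z|/s)\mathbf 1_{S<0}$. On negative examples it is at most $(4/s)(Z-s/2)_+$. Both have expectation $O(\eta')$, by (11) and Lemma 1.

Now suppose that $s\le4\sqrt\Lambda$, so that $S\ge-|Z|-4\sqrt\Lambda$. Put $\kappa=\nu/\sqrt\Lambda$, and take
$$p(\tilde x)=\frac{16}\kappa(w\cdot\tilde x-\theta)-2\sum_i|w_i|w_i\tilde x_i.$$
Let $G$ be the sum of $w_i^2$ over those $i$ with $yw_i\tilde x_i>0$. Then $yp=16S/\kappa+2-4G$. By (11), examples with $S<0$ contribute $O(\eta'\sqrt\Lambda/\kappa)$ to the loss. If $S\ge0$, the loss is at most $3$, and it is zero outside the event
$$\mathcal N=\{G>1/4,\ S<\kappa/4\}.$$

To bound $\Pr[\mathcal N]$, overwrite each $\tilde x_i$ by $-y\operatorname{sgn}w_i$, independently with probability $\kappa|w_i|$. This lowers $S$ by an amount $Y\ge0$. Given $(x,\tilde x)$, we have $\mathbf EY=2\kappa G$ and $\mathbf EY^2\le4\kappa^2G^2+4\kappa G\le8\kappa G$. The Paley–Zygmund inequality shows that $Y\ge\kappa G$ with conditional probability at least $\kappa G/8$. Hence
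$$\Pr[S-Y<0]\ge(\kappa/32)\Pr[\mathcal N].$$

Given $x$, the likelihood ratio of the overwritten vector with respect to $\tilde x$ is $\prod_i(1+D_i)$. Here the $D_i$ are independent and have mean zero, and $D_i$ lies in an interval of length $\kappa|w_i|/\nu=|w_i|/\sqrt\Lambda$. By Lemma 1, the $\Lambda$th moment of this ratio is at most $\mathbf Ee^{\Lambda\sum_iD_i}\le e^{\Lambda/8}$. Hölder's inequality then gives $\Pr[S-Y<0]\le e^{9/8}\eta'$. So $\Pr[\mathcal N]=O(\eta'/\kappa)$, and the total loss is $O(\eta'\Lambda/\nu)$. $\square$

**Corollary 1** *For fixed $\nu_0$, error $\sqrt{2\eta}+2\eta+\epsilon$ can be achieved in time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

**Proof:** There is a constant $\eta_1>0$, depending on $\nu_0$, below which the bound of Theorem 2 is at most $\sqrt{2\eta}$ plus its accuracy parameter. Run Algorithm B with accuracy $\epsilon/2$ and Algorithm A with accuracy $\eta_1$. Keep the hypothesis that does better on a fresh sample. $\square$

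## 6 Lower Bounds for Uniform Random Attribute Noise

We now show that the loss in Theorem 1 is unavoidable. We use the learning with errors (LWE) problem of Regev [23], in its binary-secret form [2].

**Assumption (Subexponential LWE)** *There are a constant $\sigma>1/2$, an efficiently computable even modulus $q\le\operatorname{poly}(r)$, and distributions of integer errors $e$ with $\Pr[|e|<q/4]\to1$ as $r\to\infty$, for which the following holds. Choose a secret $s\in\{0,1\}^r$ uniformly. No algorithm running in time $2^{r^\sigma}$ distinguishes, with constant advantage, independent samples $(a,\ a\cdot s+e\bmod q)$, where $a$ is uniform in $\mathbb Z_q^r$, from independent uniform samples in $\mathbb Z_q^{r+1}$.*

We call these the *LWE case* and the *uniform case*. The following lemma is a version of the polynomial threshold constructions in [7, 10, 27]. We include the proof because we need a bound on the weights.

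**Lemma 4** *There are known integers $m\le W=2^{O(\sqrt r\log^2r)}$, and a procedure running in time $\operatorname{poly}(W)$, that turns a label $y$ and one sample into a vector $u\in X_m$ with the following properties. In the uniform case, the law of $u$ does not depend on $y$. In the LWE case, there is an integer vector $v$, depending only on $s$, such that $\|v\|_1\le W$ and $\Pr[y\,v\cdot u\ge1]=1-o(1)$ for each $y$.*

**Proof:** Given a sample $(a,b)$, add $q/2$ to $b$ modulo $q$ if $y=-1$. This preserves the uniform distribution. Represent residues by $0,\ldots,q-1$, and let $\zeta=a\cdot s-b$, computed over the integers.

In the LWE case, two events each hold with probability $1-o(1)$. First, the distance from $\zeta$ to $q\mathbb Z$ is less than $q/4$ if $y=1$, and greater than $q/4$ if $y=-1$. Second, by Hoeffding's inequality, the multiple $iq$ nearest to $\zeta$ has $i$ in a fixed set $I$ of $O(\sqrt r\log r)$ integers. When both hold,
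$$-\prod_{i\in I}\big(16(\zeta-iq)^2-q^2\big)$$
is a nonzero integer with sign $y$.

This expression is an integer polynomial of degree $O(\sqrt r\log r)$ in the binary digits of $(a,b)$. The number of monomials of at most that degree is $2^{O(\sqrt r\log^2r)}$, and so is the sum of the absolute values of its coefficients. Let $u$ list the values $2\chi-1$ for all such monomials $\chi$, including $\chi=1$. Twice the polynomial is then $v\cdot u$ for an integer vector $v$. $\square$

**Theorem 3** *Assume subexponential LWE. Fix rational numbers $0<\nu<1/2$ and $\eta_0,\epsilon>0$, and put*
$$B=\begin{cases}\eta_0/\nu&\text{if }\eta_0\le\nu^2,\\ \max\{\nu,\ \sqrt{2\eta_0}-2\nu-4\eta_0\}&\text{otherwise.}\end{cases}$$
*No polynomial-time algorithm using $\mathrm{URA}_\nu$, even if it knows $\nu$, achieves error at most $B-\epsilon$ with probability $2/3$ for all halfspaces and distributions with $\eta\le\eta_0+\epsilon$.*

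**Proof:** We use Lemma 4 to generate examples on $n=\operatorname{poly}(W)$ attributes, and add the noise ourselves. We shall arrange that:

1. In the LWE case, every clean example is labeled by one halfspace, for which $\eta\le\eta_0+o(1)$.
2. In the uniform case, every hypothesis has error at least $B$.

Given a learner as in the statement, we run it and test its hypothesis on fresh examples, stopping any computation that exceeds its time bound. This distinguishes the two cases in time $\operatorname{poly}(W)<2^{r^\sigma}$, a contradiction.

Fix a constant $k\ge1$, and let $M=W^4$. An instance consists of a head $a\in X_k$, then $M$ copies of $u$, and then $M$ copies of a bit $f$. A bar denotes the average over the copies, and $N(a)$ is the number of entries $-1$ in $a$. The target is the halfspace
$$\operatorname{sgn}\left(\frac12-N(a)+\frac{v\cdot\bar u}{4W}+\frac{1+\bar f}{4\nu}\right).\tag{12}$$

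To draw a *hard example*, take $y=-1$ with probability $k\nu/(1+(k-1)\nu)$, and $y=1$ otherwise. If $y=1$, all entries of $a$ are $1$. If $y=-1$, exactly one entry, chosen uniformly, is $-1$. Put $f=-1$, and obtain $u$ from Lemma 4. Since $|v\cdot u|\le W$, the target labels every such example correctly.

After noise, Chebyshev's inequality shows that with probability $1-o(1)$ the expression in (12) equals
$$1-N(\tilde a)+\frac{\rho\,v\cdot u}{4W}+o(1/W).$$
So in the LWE case, except with probability $o(1)$, the target answers $1$ if $N(\tilde a)=0$, answers $-1$ if $N(\tilde a)\ge2$, and answers correctly if $N(\tilde a)=1$. In the uniform case, everything outside the head is independent of $(\tilde a,y)$. No hypothesis can then beat the best rule based on $\tilde a$ alone.

| Head and label | Before noise | After noise | Target in the LWE case |
|---|---|---|---|
| $(1,+)$ | $1-\nu$ | $(1-\nu)^2$ | right |
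| $(1,-)$ | $0$ | $\nu^2$ | wrong |
| $(-1,+)$ | $0$ | $\nu(1-\nu)$ | right |
| $(-1,-)$ | $\nu$ | $\nu(1-\nu)$ | right |

Table 2: The distribution of hard examples for $k=1$. The target uses $u$ to separate the last two rows.

First take $k=1$. By Table 2, the target has error $\nu^2+o(1)$ on hard examples, while the best rule based on $\tilde a$ has error $\nu^2+\nu(1-\nu)=\nu$. This proves the bound $\nu$ whenever $\eta_0\ge\nu^2$.

If $\eta_0\le\nu^2$, draw a hard example only with probability $\eta_0/\nu^2$. Otherwise draw a positive example as above, but with $f=1$. The target labels these additional examples correctly. It also does so after noise, with probability $1-o(1)$, because $(1+\rho)/(4\nu)>1/2$. Thus $\eta=\eta_0+o(1)$, and in the uniform case the hard examples alone force error $\eta_0/\nu$.

Finally take $k=\lfloor\sqrt{2\eta_0}/\nu\rfloor-1$, and use only hard examples. If $k<1$, the remaining bound is negative and there is nothing to prove. Up to an event of probability $o(1)$, the target errs on a positive example only if two head bits flip. It errs on a negative example only if its entry $-1$ flips. Therefore
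$$\eta\le\binom k2\nu^2+k\nu^2+o(1)\le\eta_0+o(1).$$
Each of the $k$ noisy heads with $N(\tilde a)=1$ occurs together with each label with probability at least $\nu(1-\nu)^k/(1+(k-1)\nu)$. In the uniform case, every hypothesis consequently has error at least
$$\frac{k\nu(1-\nu)^k}{1+(k-1)\nu}\ \ge\ k\nu-2(k\nu)^2\ \ge\ \sqrt{2\eta_0}-2\nu-4\eta_0.\qquad\square$$

**Remark:** The theorem places no restriction on the form of the hypothesis. With Theorem 1, it shows that the best error achievable in polynomial time is $\Theta(\min\{\eta/\nu,\sqrt\eta\})$, where the implied constants are absolute.

## 7 Product Random Attribute Noise

Uniform noise shrinks all the terms of a linear function by the same factor on average. If two groups of terms shrink by different factors, they can cancel on clean instances and yet decide the target's answer on noisy ones. This observation shows that no analogue of Theorem 1 holds for product noise. It also explains why that theorem needs a fixed rate and a linear target.

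**Theorem 4** *Assume subexponential LWE, and fix $\epsilon>0$. In each of the following settings, no polynomial-time algorithm achieves error at most $1/2-\epsilon$ with probability $2/3$ whenever $\eta\le\epsilon$, even if it knows all the noise rates.*

*(a) Halfspaces under product noise, where every rate is one of two fixed distinct rationals $\nu_1,\nu_2\in(0,1/2)$.*

*(b) Halfspaces under uniform noise of a suitable rate $n^{-\Theta(1)}$.*

*(c) Signs of quadratic polynomials under uniform noise of any fixed rational rate $\nu\in(0,1/2)$.*

**Proof:** We use the distinguisher from Theorem 3. Choose $y$ uniformly, obtain $u$ from Lemma 4, and put $M=W^8$. Every instance contains a block $t$ of $2M+1$ bits, chosen uniformly subject to having sum $y$. Let $\bar t$ be the average of these bits. The target is $\operatorname{sgn}(G+\bar t/2)$, where $G$ is the following function of the other attributes.

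(a) Use two groups of $M$ copies of $u$, with rates $\nu_1$ and $\nu_2$, and give $t$ the rate $\nu_1$. Put
$$G=\frac{v\cdot(\bar u_1-\bar u_2)}{2(\nu_2-\nu_1)}.$$

(b) Let $\nu=W^{-2}$. Use one copy $u_1$ of $u$ and a group of $M$ further copies. Put
$$G=\frac{v\cdot(u_1-\bar u_2)}{2\nu}.$$

(c) Use $M$ copies of $u$ and $M$ copies of the bit $f=1$. Put
$$G=\frac{(v\cdot\bar u)(1-\bar f)}{\rho(1-\rho)}.$$

In each setting $G=0$ on clean instances, so the target's label is $y$. After noise, Chebyshev's inequality gives $G=v\cdot u+o(1)$ with probability $1-o(1)$. In (b) we also use the fact that $u_1$ is untouched with probability at least $1-m\nu$. Since $|\bar t|\le1$, it follows that $\eta=o(1)$ in the LWE case.

In the uniform case, only the noisy block $t$ carries information about $y$. Its law is invariant under permutations, so only its number of ones matters. For either label, this number is distributed as $Y$ plus an independent $0/1$ variable, where $Y$ counts the ones obtained from $M$ clean ones and $M$ clean minus ones.

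The total variation distance between the two laws is therefore at most that between $Y$ and $Y+1$. A sum of independent Bernoulli variables is unimodal, so this distance is $\max_i\Pr[Y=i]$. That is $o(1)$ by Lemma 2. Hence every hypothesis has error at least $1/2-o(1)$. $\square$

## 8 Final Thoughts

We have determined, up to constant factors everywhere and sharply in two ranges, how accurately halfspaces can be learned in polynomial time when uniform attribute noise affects both phases. The upper bounds are unconditional, and the lower bounds rest on subexponential LWE.

### 8.1 Attribute noise and classification noise

Quinlan [22] found classification noise more damaging than attribute noise. Goldman and Sloan [12] observed that testing on noisy labels almost forces this conclusion, since such a test penalizes even a perfect learner. Comparing the learner with the target on the same noisy data removes that effect, and reverses the order. On this scale, classification noise costs an efficient learner nothing, uniform attribute noise costs a square root, and product attribute noise can destroy all of its predictive power.

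### 8.2 Future research directions

Algorithm A is far from practical: its exponent is large, and its constant factor is doubly exponential in $K$. Theorem 4(b) rules out a polynomial dependence on $1/\nu$, but it leaves open a running time of the form $f(\nu,\epsilon)\,n^{O(1)}$. We also do not know whether the bound of Theorem 1 can be achieved efficiently by a hypothesis that is itself a halfspace. Finally, the exact optimal error remains open when $\eta$ is a moderate multiple of $\nu^2$, and when $\eta$ is large.
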